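\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Uniform local spectral bounds for SR1 preconditioners\\ of SPD Newton systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the preconditioners generated by the SR1 update, with its usual skipping test, along an Inexact Newton iteration with Lipschitz continuous, symmetric positive definite (SPD) Jacobian. We assume that the initial error $\delta$ is small enough and that the initial preconditioner is scaled so that the largest eigenvalue of the first preconditioned Jacobian is one. We prove that all the preconditioners are then SPD, and that the condition number grows by at most a factor $1+O(\delta)$ over the whole iteration. The Jacobians need not commute, and nothing is assumed on the sign of the denominators or on the linear independence of the steps. The bound on the largest eigenvalue contains the factor $r^{-2\min\{p,n-1\}}$, where $r$ is the skipping tolerance, $p$ the number of updates and $n$ the dimension. This factor is optimal. The accepted steps remain approximate eigenvectors at all later iterations. Bounds are also given for a limited memory variant in which the stored pairs are tested again when the window moves.
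\end{abstract}

\section{Introduction}

This work is concerned with the spectrum of the preconditioned linear systems that arise in the Inexact Newton method. Given $F:\Omega\subset\R^n\to\R^n$ with Jacobian $J$, write $F_k=F(x_k)$ and $J_k=J(x_k)$. The method approximates a zero $x_*$ of $F$ by
\begin{equation}\label{newton}
x_{k+1}=x_k+s_k,\qquad \|J_ks_k+F_k\|\le\eta_k\|F_k\| .
\end{equation}
When $J_k$ is SPD, the step can be computed by the Preconditioned Conjugate Gradient (PCG) method with a preconditioner $P_k\approx J_k^{-1}$.

Secant updates have been used to pass from $P_k$ to $P_{k+1}$ in \cite{Mar,MN,BBMP}, among others; see \cite{survey} for a survey. For BFGS preconditioners, a bounded deterioration property in the spirit of \cite{BDM} is proved in \cite{BBM}. The cheaper symmetric rank-one (SR1) formula was analyzed by Bergamaschi, Mar\'in and Mart\'inez \cite{BMM}. Their Theorem 3.5 and Corollary 3.6 concern one step, taken at distance at most $\delta$ from $x_*$. If $P_k$ is SPD, the SR1 denominator is positive and $J_k$ commutes with $J_{k+1}$, they state an approximate interlacing property and, for small $\delta$, the bound
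\begin{equation}\label{old}
\kappa(P_{k+1}J_{k+1})\le\Big(1+\frac{\|z\|^2}{\lambda_n(P_kJ_k)}+O(\delta)\Big)\kappa(P_kJ_k).
\end{equation}
Here eigenvalues are ordered increasingly, $\kappa=\lambda_n/\lambda_1$, and $zz^T$ is the symmetrized correction. The vector $z$ does not become small with $\delta$, and the $O(\delta)$ term depends on $\|P_{k+1}\|$. Hence (\ref{old}) does not control the whole sequence. The same paper recommends scaling $P_0$ to bring the spectrum of $P_0J_0$ below one, and skipping the updates that fail the usual angle test with a tolerance $r\in(0,1)$.

We show that these two safeguards suffice near the solution. If $\lambda_n(P_0J_0)=1$, $\eta_k=O(\|F_k\|)$ and $\delta=\|x_0-x_*\|$ is small enough, then every $P_k$ is SPD and
\begin{equation}\label{new}
\kappa(P_kJ_k)\le\big(1+O(\delta)\big)\,\kappa(P_jJ_j)\qquad\text{for all }0\le j\le k .
\end{equation}
The constant is independent of $j$, $k$ and $P_0$. Thus the commutativity and sign hypotheses are removed, the term $\|z\|^2$ disappears, and the loss does not accumulate. We also determine how much the updates can amplify the variation of the Jacobian. After $p$ updates the worst factor is exactly $r^{-2\min\{p,n-1\}}$. It can be very large, but it stops growing after $n-1$ updates.

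The closest earlier results come from optimization. For a constant matrix $J$, it is classical that SR1 preserves the inequality $P_k^{-1}\succeq J$; see \cite[Lemma 1]{Ye}. Ye, Lin, Zhang and Chang \cite{Ye} obtain uniform bounds for variable Hessians by modifying the method. Following \cite{RN}, they inflate the matrix before every update by a factor involving a smoothness constant. For the unmodified formula, Conn, Gould and Toint \cite{CGT} bound the error in the $j$th secant equation at step $k$ with a factor exponential in $k-j$. They deduce convergence of the matrices when the steps are uniformly linearly independent; see also \cite{KS,Arg}. The analysis in \cite{KBS} avoids that hypothesis, but assumes that the matrices are bounded. We keep the unmodified formula and need neither assumption. To our knowledge, bounds uniform in $k$ were not available in this setting.

Section 2 fixes the assumptions and constructs two potentials that an SR1 update cannot increase. Section 3 derives positive definiteness and the eigenvalue bounds, and treats limited memory. Section 4 proves optimality on a model problem, and Section 5 contains the conclusions.

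\section{The SR1 recurrence with skipping}

Throughout, $n\ge2$, norms are Euclidean or spectral, and $\preceq$ is the Loewner order.

\medskip\noindent{\bf Standard Assumptions.}
\begin{enumerate}
\item $\Omega$ is open and convex, and contains a zero $x_*$ of $F$.
\item $J$ is Lipschitz continuous on $\Omega$ with constant $\gamma$.
\item $J(x)$ is SPD and $\|J(x)^{-1}\|\le\alpha$ for all $x\in\Omega$.
\end{enumerate}

Unless otherwise stated, $\{x_k\}$ is \emph{any} finite or infinite sequence in $\Omega$ with $s_k=x_{k+1}-x_k\ne0$. We set $e_k=x_*-x_k$ and $\ell_k=\sum_{j<k}\|s_j\|$. The iterates of (\ref{newton}) satisfy $\|e_{k+1}\|\le\alpha(\frac\gamma2\|e_k\|^2+\eta_k\|F_k\|)$. Therefore, if $\eta_k\le c\|F_k\|$ for a fixed $c$, there is $\delta_0>0$, independent of the linear solver, such that for $\|e_0\|\le\delta_0$ they stay in $\Omega$ and
\begin{equation}\label{local}
\|e_{k+1}\|\le\tfrac12\|e_k\|,\qquad \ell_k-\ell_j\le3\|e_j\|\quad(j\le k).
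\end{equation}

Let $B_0$ be symmetric, $y_k=F_{k+1}-F_k$ and $u_k=B_ks_k-y_k$. Fix $r\in(0,1)$. Step $k$ may be \emph{accepted} only if
\begin{equation}\label{test}
u_k\ne0,\qquad |s_k^Tu_k|\ge r\|s_k\|\,\|u_k\| .
\end{equation}
The recurrence is
\begin{equation}\label{sr1}
B_{k+1}=B_k-\frac{u_ku_k^T}{s_k^Tu_k}\quad\text{if step $k$ is accepted},\qquad B_{k+1}=B_k\quad\text{otherwise}.
\end{equation}
The usual rule accepts every step that passes (\ref{test}); our upper and lower bounds also allow further skipping. The preconditioner is $P_k=B_k^{-1}$. When $B_k$ and $B_{k+1}$ are invertible, an accepted step gives, by the Sherman--Morrison formula,
\begin{equation}\label{inv}
P_{k+1}=P_k+\frac{(s_k-P_ky_k)(s_k-P_ky_k)^T}{y_k^T(s_k-P_ky_k)},
\end{equation}
with a nonzero denominator.

\medskip\noindent{\bf Notation.}
For a symmetric matrix $D$ let $\nu(D)=\max\{0,-\lambda_1(D)\}$. Let $p_k$ be the number of accepted steps among $0,\dots,k-1$, and put
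\[
\rho=r^{-2},\qquad c_r=\frac1{r^2(1-r^2)},\qquad K_k=\rho^{\min\{p_k,n-1\}},
\]
\[
\Delta_k=\nu(B_0-J_0)+\gamma\ell_k,\qquad \eps_k=\alpha K_k\Delta_k .
\]
The last three quantities are nondecreasing in $k$. If $P_0$ is SPD and $\lambda_n(P_0J_0)\le1$, then $\nu(B_0-J_0)=0$.

\subsection{Effect of one update on the error matrix}

We have $y_k=\bar J_ks_k$ with $\bar J_k=\int_0^1J(x_k+\tau s_k)\,d\tau$. Define
\[
E_k=B_k-J_k,\qquad D_k=B_k-\bar J_k,\qquad D_k^+=B_{k+1}-\bar J_k .
\]
Then $u_k=D_ks_k$, and Lipschitz continuity gives
\begin{equation}\label{drift}
\|D_k-E_k\|\le\tfrac\gamma2\|s_k\|,\qquad\|E_{k+1}-D_k^+\|\le\tfrac\gamma2\|s_k\| .
\end{equation}
It remains to understand the passage from $D_k$ to $D_k^+$. Call a symmetric matrix $D$ and a unit vector $s$ an \emph{admissible pair} if $u=Ds\ne0$ and $t=s^Tu$ satisfies $|t|\ge r\|u\|$. For such a pair set
\begin{equation}\label{schur}
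D^+=D-\frac{uu^T}{t},\qquad w=\|D^+-D\|=\frac{\|u\|^2}{|t|}\le\rho|t| .
\end{equation}

\begin{lemma}\label{one}
For an admissible pair, $D^+s=0$, $\nu(D^+)\le\rho\,\nu(D)$, and $\|D^+v\|\le r^{-1}\|Dv\|$ for all $v$.
\end{lemma}
\begin{proof}
Clearly $D^+s=0$. With $T=I-su^T/t$ we have $D^+=T^TD=T^TDT$. In an orthonormal basis starting with $s$, write $u/t=(1,g^T)^T$. Then $T=\left(\begin{smallmatrix}0&-g^T\\0&I\end{smallmatrix}\right)$, so $\|T\|^2=1+\|g\|^2=\|u\|^2/t^2\le\rho$.
\end{proof}

Iterating this lemma gives bounds that grow exponentially with the number of updates. To stop this growth, we show that eigenvalues of $D$ can move away from zero only if others move towards zero, and that this holds at every scale.

Suppose first that $t>0$. The eigenvalues $\lambda_i$ of $D$ and $\mu_i$ of $D^+$ interlace: $\mu_1\le\lambda_1\le\mu_2\le\dots\le\mu_n\le\lambda_n$. Put
\[
X=\bigcup_{i=1}^n(\mu_i,\lambda_i),\qquad
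\A=\{\tau>0:\tau\in X,\ -\tau\notin X\},\qquad
\B=\{\tau>0:-\tau\in X\}.
\]
The intervals are disjoint, so $X$ has Lebesgue measure $|X|=\operatorname{tr}(D-D^+)=w$. If $t<0$, we define $X,\A,\B$ to be the sets of the admissible pair $(-D,s)$. In both cases let
\[
a(\xi)=|\A\cap(0,\xi)|,\qquad b(\xi)=|\B\cap(0,\xi)| .
\]
Let $N_D(\tau)$ be the number of singular values of $D$ larger than $\tau$. For all but finitely many $\tau>0$,
\begin{equation}\label{count}
N_D(\tau)-N_{D^+}(\tau)=\one_X(\tau)-\one_X(-\tau).
\end{equation}
This difference is $1$ on $\A$, is $0$ or $-1$ on $\B$, and vanishes elsewhere. The function $\one_X$ is Krein's spectral shift function of the rank-one perturbation. Its link with determinants, used in the next proof, is classical \cite{Simon}.

\begin{lemma}\label{key}
For an admissible pair and every $\xi>0$,
\begin{equation}\label{ab}
b(\xi)\le(\rho-1)\,a(\xi),\qquad \rho\,a(\xi)\ge\frac{w\xi}{w+\xi}.
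\end{equation}
In particular $w\le\rho|\A|$.
\end{lemma}
\begin{proof}
We may assume $t>0$. We may also assume that $D$ is nonsingular. Indeed $(D+\epsilon I,s)$ is admissible for $\epsilon>0$, and $a(\xi)$, $b(\xi)$, $w$ depend continuously on the endpoints $\lambda_i,\mu_i$.

In an orthonormal basis starting with $s$, $D^+$ is the direct sum of $0$ and the Schur complement of the entry $t$ of $D$. Hence exactly one eigenvalue $\mu_{i_0}$ vanishes, and $\det D=t\prod_{i\ne i_0}\mu_i$. By interlacing, $\lambda_i>0$ for $i\ge i_0$ and $\lambda_i<0$ for $i<i_0$. Thus
\[
t=\lambda_{i_0}\prod_{i>i_0}\frac{\lambda_i}{\mu_i}\prod_{i<i_0}\frac{|\lambda_i|}{|\mu_i|}.
\]
Take $0<\zeta<\min\{\xi,\min_i|\lambda_i|\}$. Then $(0,\zeta)\subset\A$, and taking logarithms gives
\[
\log\frac t\zeta=\int_\zeta^\infty\big(\one_X(\tau)-\one_X(-\tau)\big)\frac{d\tau}\tau\le\int_{\A\cap(\zeta,\infty)}\frac{d\tau}\tau .
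\]
Write $a=a(\xi)$ and $h=a(\xi)+b(\xi)$. The sets $\A$ and $\B$ are disjoint and $|\A|+|\B|\le w$. Therefore $0<h\le\min\{\xi,w\}$ and $|\A\cap(\xi,\infty)|\le w-h$. Also $|\A\cap(\zeta,\xi)|=a-\zeta$. Since $1/\tau$ is decreasing,
\[
\int_{\A\cap(\zeta,\infty)}\frac{d\tau}\tau\le\int_\zeta^a\frac{d\tau}\tau+\int_\xi^{\xi+w-h}\frac{d\tau}\tau .
\]
Together with (\ref{schur}), this yields
\[
w\le\rho t\le\rho a\Big(1+\frac{w-h}\xi\Big).
\]
Since $\xi\ge h$, the right side is at most $\rho aw/h$. So $h\le\rho a$, which is the first inequality. The right side is also at most $\rho a(1+w/\xi)$, which gives the second. The last claim follows as $\xi\to\infty$.
\end{proof}

\subsection{Two monotone potentials}

For $C>1$ and $0\le\xi\le\|D\|$ define
\[
\Phi_C(D,\xi)=\int_0^\xi C^{N_D(\tau)-1}\,d\tau=\sum_{i=1}^nm_i\min\{\sigma_i(D),\xi\}.
\]
Here $\sigma_1\ge\dots\ge\sigma_n$ are the singular values, $m_1=1$, and $m_i=C^{i-1}-C^{i-2}$ for $i\ge2$. The weights are positive and their sum is $C^{n-1}$. By Weyl's inequality,
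\begin{equation}\label{lip}
\begin{gathered}
\xi\le\Phi_C(D,\xi)\le C^{n-1}\xi,\\
|\Phi_C(D,\xi)-\Phi_C(D',\xi')|\le C^{n-1}\max\{\|D-D'\|,|\xi-\xi'|\}.
\end{gathered}
\end{equation}
With $\varrho=r^{-2}+r^{-3}$ and a unit vector $v$, set
\[
V(D)=\Phi_\rho\big(D,\nu(D)\big),\qquad W_v(D)=\Phi_\varrho\big(D,\|Dv\|\big).
\]
By (\ref{lip}), $V$ and $W_v$ are Lipschitz continuous with constants $\rho^{n-1}$ and $\varrho^{n-1}$.

\begin{lemma}\label{mono}
For an admissible pair the following hold.
\begin{enumerate}
\item[(i)] If $t>0$, then $V(D^+)\le V(D)$.
\item[(ii)] If $t<0$, then $V(D^+)\le V(D)-w/c_r$.
\item[(iii)] $W_v(D^+)\le W_v(D)$ for every unit vector $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $C=\rho$ in (i) and (ii), and $C=\varrho$ in (iii). Put $\omega(\tau)=C^{N_{D^+}(\tau)-1}$. By (\ref{count}), almost everywhere,
\begin{equation}\label{point}
C^{N_D-1}-\omega\ge\omega\big[(C-1)\one_\A-(1-C^{-1})\one_\B\big]\ge\omega\big[(C-1)\one_\A-\one_\B\big].
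\end{equation}
We also use summation by parts. If $\xi_+\le\|D^+\|$ and $\int_0^\xi f\ge0$ for all $\xi\in[0,\xi_+]$, then
\begin{equation}\label{abel}
\int_0^{\xi_+}\omega f=\sum_{i=1}^nm_i\int_0^{\min\{\sigma_i(D^+),\xi_+\}}f\ \ge\ \int_0^{\xi_+}f\ \ge0 .
\end{equation}
Write $\nu=\nu(D)$ and $\nu_+=\nu(D^+)$.

(i) Here $\nu_+\ge\nu$. If $\nu<\tau<\nu_+$, then $\mu_1<-\tau<\lambda_1$, so $\tau\in\B$ and $\tau\notin\A$. Hence (\ref{point}) gives
\[
V(D)-V(D^+)\ge\int_0^{\nu_+}\omega\big[(\rho-1)\one_\A-\one_\B\big].
\]
This is nonnegative by (\ref{ab}) and (\ref{abel}).

(ii) Here $\nu_+\le\nu$. Moreover $\A\subset(0,\nu)$, because $\nu$ is the largest eigenvalue of $-D$. The integrand defining $V(D)$ is at least one, and $\rho a-b\ge a$ by (\ref{ab}). So (\ref{point}) and (\ref{abel}) give
\begin{align*}
V(D)-V(D^+)&\ge\nu-\nu_++(1-r^2)\int_0^{\nu_+}\omega\,[\rho\one_\A-\one_\B]\\
&\ge\nu-\nu_++(1-r^2)\,a(\nu_+)\ \ge\ (1-r^2)|\A|\ \ge\ (1-r^2)r^2w .
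\end{align*}

(iii) Let $\psi=\|Dv\|$ and $\psi_+=\|D^+v\|$. Define $f=(\varrho-1)\one_\A-\one_\B$ on $(0,\psi)$ and $f=-1$ on $(\psi,\infty)$. By (\ref{point}),
\[
W_v(D)-W_v(D^+)\ge\int_0^{\psi_+}\omega f .
\]
For $\xi\le\psi$, (\ref{ab}) gives $\int_0^\xi f\ge(\varrho-\rho)a(\xi)=r^{-3}a(\xi)$. By (\ref{abel}), this settles the case $\psi_+\le\psi$.

Suppose $d=\psi_+-\psi>0$. Then $d\le w$, and $d\le(r^{-1}-1)\psi$ by Lemma \ref{one}; in particular $\psi>0$. The second inequality in (\ref{ab}) yields
\[
\frac d{\rho\,a(\psi)}\le\frac dw+\frac d\psi\le\frac1r .
\]
Thus $\int_0^\xi f\ge r^{-3}a(\psi)-d\ge0$ for $\psi\le\xi\le\psi_+$, and (\ref{abel}) applies again.
\end{proof}

\section{Spectral analysis of the SR1 preconditioners}

\subsection{Bounded deterioration and positive definiteness of $P_k$}

Let $U_k$ be the sum of $\|B_{j+1}-B_j\|$ over the accepted steps $j<k$ with $s_j^Tu_j<0$. These are the updates that increase $B_j$.

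\begin{theorem}\label{bd}
Under the standard assumptions, for every symmetric $B_0$ and every $k$, the recurrence (\ref{test})--(\ref{sr1}) satisfies
\begin{equation}\label{main}
B_k\succeq J_k-K_k\Delta_kI,\qquad U_k\le c_rK_k\Delta_k .
\end{equation}
In particular, if $\eps_k<1$, then $P_0,\dots,P_k$ exist and are SPD. If the sequence is infinite and $\sum_k\|s_k\|<\infty$, then $\sum_k\|B_{k+1}-B_k\|<\infty$, whatever the size of $\eps_k$.
\end{theorem}
\begin{proof}
At a skipped step $D_j^+=D_j$. At an accepted step $(D_j,s_j/\|s_j\|)$ is admissible. Lemma \ref{mono}, (\ref{drift}) and the Lipschitz continuity of $V$ therefore give
\[
V(E_{j+1})+\frac{U_{j+1}-U_j}{c_r}\le V(E_j)+\rho^{n-1}\gamma\|s_j\| .
\]
Summing over $j<k$ and using (\ref{lip}), we get $\nu(E_k)+U_k/c_r\le\rho^{n-1}\Delta_k$.

On the other hand, Lemma \ref{one} and (\ref{drift}) give by induction
\[
\nu(E_j)\le\rho^{p_j}\Delta_j,\qquad \nu(D_j)\le\rho^{p_j}\big(\Delta_j+\tfrac\gamma2\|s_j\|\big).
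\]
An accepted step $j<k$ with $t<0$ has $w\le\rho|t|\le\rho\,\nu(D_j)\le\rho^{p_j+1}\Delta_k$. Hence $U_k\le\Delta_k\sum_{i=1}^{p_k}\rho^i\le c_r\rho^{p_k}\Delta_k$. This proves (\ref{main}).

Since $I\preceq\alpha J_j$, we obtain $B_j\succeq(1-\eps_k)J_j$ for $j\le k$, and positive definiteness follows. Finally,
\[
\sum_{j<k}\|B_{j+1}-B_j\|=\operatorname{tr}(B_0-B_k)+2U_k\le\operatorname{tr}B_0+(n+2c_r)\rho^{n-1}\Delta_k ,
\]
which is bounded when the steps are summable.
\end{proof}

The statement about $P_k$ involves only $x_0,\dots,x_k$. It can therefore be applied inductively when $P_k$ is itself used to compute $s_k$.

\subsection{Effects of the updates on the eigenvalues of $P_kJ_k$}

The matrix $P_kJ_k$ is similar to $\hat J_k=J_k^{1/2}P_kJ_k^{1/2}$. Theorem 3.3 of \cite{BMM} shows that the latest step is an approximate eigenvector for the eigenvalue one. The next theorem shows that this property is never lost. Set $H_k=\min\{r^{-p_k},\varrho^{n-1}\}$.

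\begin{theorem}\label{her}
If step $j$ is accepted, then for all $k>j$
\begin{equation}\label{sec}
\|(B_k-J_k)s_j\|\le H_k\gamma(\ell_k-\ell_j)\|s_j\| .
\end{equation}
Suppose moreover that $\eps_k<1$, and put $\chi=\alpha\gamma H_k(\ell_k-\ell_j)/(1-\eps_k)$. Then
\[
\|P_kJ_ks_j-s_j\|\le\chi\|s_j\| .
\]
If the columns of $S$ are $q$ linearly independent, normalized, accepted steps with indices in $[j,k)$, then at least $q$ eigenvalues of $\hat J_k$ lie within $\sqrt q\,\chi/\sigma_{\min}(S)$ of one.
\end{theorem}
\begin{proof}
Let $v=s_j/\|s_j\|$, so that $D_j^+v=0$ and $W_v(D_j^+)=0$. We pass from $D_j^+$ to $E_k$ through at most $p_k$ updates and through perturbations (\ref{drift}) of total norm at most $\gamma(\ell_k-\ell_j)$. Lemma \ref{mono}(iii) gives $\|E_kv\|\le W_v(E_k)\le\varrho^{n-1}\gamma(\ell_k-\ell_j)$. Lemma \ref{one} gives the same bound with $r^{-p_k}$ in place of $\varrho^{n-1}$. This proves (\ref{sec}). The second claim follows from $\|P_k\|\le\alpha/(1-\eps_k)$.

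For $g\in\R^q$ let $x=J_k^{1/2}Sg$. Then $\|x\|\ge\alpha^{-1/2}\sigma_{\min}(S)\|g\|$ and $(\hat J_k-I)x=-\hat J_kJ_k^{-1/2}E_kSg$. We have $\|\hat J_k\|\le(1-\eps_k)^{-1}$ and, by (\ref{sec}), $\|E_kS\|\le\sqrt q\,H_k\gamma(\ell_k-\ell_j)$. So $\|(\hat J_k-I)x\|\le\sqrt q\,\chi\|x\|/\sigma_{\min}(S)$ on a subspace of dimension $q$. The Courant--Fischer theorem for $(\hat J_k-I)^2$ completes the proof.
\end{proof}

Under (\ref{local}), the right side of (\ref{sec}) is $O(\|e_j\|^2)$ uniformly in $k$. We can now state the main theorem on the eigenvalue distribution. For $0\le\eps<1$ let
\[
\theta(\eps)=(1+\eps)\Big(1+\frac{c_r\eps}{1-\eps}\Big).
\]

\begin{theorem}\label{spec}
Let the standard assumptions hold, let $B_k$ be given by (\ref{test})--(\ref{sr1}), and let $\eps_k\le\eps<1$. Then, for every $j\le k$ and with $q=p_k-p_j$,
\begin{align}
\lambda_i(\hat J_k)&\ge\lambda_i(\hat J_j)/\theta(\eps),&&1\le i\le n,\label{low}\\
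\lambda_i(\hat J_k)&\le(1+\eps)\,\lambda_{i+q}(\hat J_j),&&1\le i\le n-q,\label{mid}\\
\lambda_n(\hat J_k)&\le1/(1-\eps).\label{top}
\end{align}
If $p_k\ge1$ or $\lambda_n(\hat J_0)=1$, then also $\lambda_n(\hat J_k)\ge1/(1+\eps)$.
\end{theorem}
\begin{proof}
The eigenvalues of $\hat J_k$ are the Courant--Fischer values of the quotient $R_k(v)=v^TJ_kv/v^TB_kv$. Theorem \ref{bd} gives $B_j\succeq(1-\eps)J_j$ for $j\le k$, and (\ref{top}) follows. It also gives
\begin{equation}\label{loew}
B_k\preceq B_j+U_kI\preceq B_j+c_r\eps J_j\preceq\Big(1+\frac{c_r\eps}{1-\eps}\Big)B_j .
\end{equation}
Since $\alpha\|J_k-J_j\|\le\alpha\gamma\ell_k\le\eps$, we have $(1+\eps)^{-1}J_j\preceq J_k\preceq(1+\eps)J_j$. Thus $R_k\ge R_j/\theta(\eps)$, which proves (\ref{low}).

Take a subspace of dimension $i+q$ on which $R_j\le\lambda_{i+q}(\hat J_j)$. Its vectors orthogonal to the $q$ vectors $u_l$ of the accepted steps $j\le l<k$ form a subspace of dimension at least $i$. There $v^TB_kv=v^TB_jv$, so $R_k\le(1+\eps)R_j$. This proves (\ref{mid}).

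If $p_k\ge1$, let $l<k$ be the last accepted step. Then $B_ks_l=\bar J_ls_l$ and $\|\bar J_l-J_k\|\le\gamma\ell_k$, so $R_k(s_l)\ge1/(1+\eps)$. If $p_k=0$, then $R_k\ge R_0/(1+\eps)$. This gives the last assertion.
\end{proof}

For the Inexact Newton method we obtain (\ref{new}).

\begin{corollary}\label{cond}
Consider (\ref{newton}) with $\eta_k\le c\|F_k\|$ and $\|e_0\|\le\delta\le\delta_0$. Assume that $P_0$ is SPD, that $\lambda_n(P_0J_0)\le1$, and that
\[
\eps:=3\alpha\gamma\,r^{-2(n-1)}\delta<1 .
\]
Then every $P_k$ is SPD, and the spectrum of every $P_kJ_k$ lies in
\[
\Big[\frac{\lambda_1(P_0J_0)}{\theta(\eps)},\ \frac1{1-\eps}\Big].
\]
Moreover, if $\lambda_n(P_0J_0)=1$ or $p_j\ge1$, then
\[
\kappa(\hat J_k)\le\frac{1+\eps}{1-\eps}\,\theta(\eps)\,\kappa(\hat J_j)\qquad\text{for all }k\ge j .
\]
The factor is $1+O(\delta)$ as $\delta\to0$, with a constant depending only on $\alpha\gamma$, $r$ and $n$.
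\end{corollary}
\begin{proof}
We have $\nu(B_0-J_0)=0$, so (\ref{local}) gives $\eps_k\le\eps$ for all $k$. Combine (\ref{low}) for $i=1$, (\ref{top}), and the last assertion of Theorem \ref{spec} at index $j$.
\end{proof}

For a single step with a positive denominator, commutativity can be removed without any scaling or skipping. The following elementary result covers that setting, which is the one of \cite[Theorem 3.5]{BMM}. Its second bound is of the type studied in \cite{IN}.

\begin{proposition}\label{step}
Let $P_k$ be any SPD matrix, and let $P_{k+1}$ be given by (\ref{inv}) with denominator $d>0$. Set $z=J_k^{1/2}(s_k-P_ky_k)/\sqrt d$ and $\epsilon=\alpha\gamma\|s_k\|$. Let $v_1$ be a unit eigenvector for $\lambda_1(\hat J_k)$ and $g=\lambda_2(\hat J_k)-\lambda_1(\hat J_k)$. Then, for all $i$,
\[
\frac1{1+\epsilon}\le\frac{\lambda_i(\hat J_{k+1})}{\lambda_i(\hat J_k+zz^T)}\le1+\epsilon,
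\qquad
\lambda_1(\hat J_k+zz^T)\ge\lambda_1(\hat J_k)+\frac{g\,(v_1^Tz)^2}{g+\|z\|^2}.
\]
\end{proposition}
\begin{proof}
The matrix $\hat J_k+zz^T$ is similar to $P_{k+1}^{1/2}J_kP_{k+1}^{1/2}$, and $\hat J_{k+1}$ is similar to $P_{k+1}^{1/2}J_{k+1}P_{k+1}^{1/2}$. The first claim follows from $(1+\epsilon)^{-1}J_k\preceq J_{k+1}\preceq(1+\epsilon)J_k$.

Next, $\hat J_k+zz^T\succeq\lambda_1(\hat J_k)I+M$ with $M=g(I-v_1v_1^T)+zz^T\succeq0$. On a plane containing $v_1$ and $z$, $M$ has determinant $g(v_1^Tz)^2$ and trace $g+\|z\|^2$. Its smaller eigenvalue there is at least their ratio. On the orthogonal complement $M=gI$, and the ratio is at most $g$.
\end{proof}

\begin{remark}
The lower bound (3.13) in the arXiv version of \cite{BMM} has the gain $\sqrt g\,|v_1^Tz|$, which does not hold in general. Take $F(x)=x$, so that $\gamma=0$ and the error term vanishes. Let $P_k=\operatorname{diag}(1/4,3/4)$ and let $s_k$ be parallel to $(1,0)^T$. Then $P_{k+1}=\operatorname{diag}(1,3/4)$, while $1/4+\sqrt{3/8}>3/4$. Proposition \ref{step} supplies a valid replacement.
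\end{remark}

\subsection{Limited memory implementation}

Fix a window size $k_{\max}$ and let $k_0=\max\{0,k-k_{\max}\}$. Define $\tilde B_k$ by starting from $B_0$ and running (\ref{test})--(\ref{sr1}) on the pairs $(s_j,y_j)$, $k_0\le j<k$. The test is repeated whenever the window moves, since dropping a pair changes the later vectors $u_j$. The inverse $\tilde P_k$ can be applied through the compact formula of \cite{BNS,BMM}, restricted to the accepted pairs.

\begin{corollary}\label{lm}
Let $K=\rho^{\min\{k_{\max},n-1\}}$ and assume that
\[
\tilde\eps_k:=\alpha K\big(\nu(B_0-J_{k_0})+\gamma(\ell_k-\ell_{k_0})\big)<1 .
\]
Then $P_0$ and $\tilde P_k$ are SPD, and
\[
\frac{\lambda_i(P_0J_k)}{\theta(\tilde\eps_k)}\le\lambda_i(\tilde P_kJ_k)\le\frac1{1-\tilde\eps_k},\qquad1\le i\le n .
\]
Under (\ref{local}), we have $\tilde\eps_k\le3\alpha\gamma K\|e_0\|$ if $B_0\succeq J_0$, and $\tilde\eps_k\le4\alpha\gamma K\|e_{k_0}\|$ if $B_0\succeq J(x_*)$.
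\end{corollary}
\begin{proof}
Apply Theorem \ref{bd}, (\ref{top}) and (\ref{loew}) to the sequence $x_{k_0},\dots,x_k$ with initial matrix $B_0$. For the last statement, $\nu(B_0-J_{k_0})$ is at most $\gamma\ell_{k_0}$ in the first case and at most $\gamma\|e_{k_0}\|$ in the second.
\end{proof}

Since $K\le r^{-2k_{\max}}$, these bounds are independent of the dimension. In the second case $\tilde\eps_k\to0$. So, asymptotically, no eigenvalue is smaller than it would be without updating, and none exceeds one.

\begin{remark}\label{strict}
A stricter test removes the dependence on both the dimension and the memory. Let $T_j=I-s_ju_j^T/s_j^Tu_j$ for accepted steps and $T_j=I$ otherwise. As in Lemma \ref{one},
\[
E_{j+1}=T_j^T(E_j+J_j-\bar J_j)T_j+\bar J_j-J_{j+1}.
\]
Unrolling gives $\nu(E_k)\le\Delta_k\max_{j\le k}\|T_j\cdots T_{k-1}\|^2$, where the empty product is $I$. Suppose that step $k$ is accepted only if $s_k^Tu_k>0$ and $\|T_j\cdots T_k\|\le1/r$ for all $j\le k$. This test uses only the vectors $s_j,u_j$, and it implies (\ref{test}). Then $U_k=0$, and (\ref{main}) and Theorem \ref{spec} hold with $K_k$ replaced by $r^{-2}$. The price is that more updates may be skipped.
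\end{remark}

\section{Optimality on a model problem}

Let $f_1,\dots,f_n$ be the canonical basis, and write $x^+=\max\{0,f_1^Tx\}$. On the ball $\Omega=\{\|x\|<2\delta\}$, with $\delta<1/4$, consider
\[
F(x)=x-\tfrac12(x^+)^2f_1,\qquad J(x)=I-x^+f_1f_1^T .
\]
The standard assumptions hold with $x_*=0$, $\gamma=1$ and $\alpha=1/(1-2\delta)$. By a \emph{run} we mean an SPD matrix $B_0\succeq J_0$ and iterates $x_0,\dots,x_k$ with $\|x_0\|=\delta$ that satisfy (\ref{newton}) with $\eta_j=\|F_j\|$. Every step passing (\ref{test}) is accepted. We do not require the steps to come from a particular linear solver.

\begin{theorem}\label{sharp}
Fix $r,\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] For all $n\ge2$, $1\le p\le n-1$ and all sufficiently small $\delta$, there is a run with $p_k=p$ and
\[
\lambda_n(P_kJ_k)-1\ge\nu(B_k-J_k)\ge(1-\epsilon)\eps_k .
\]
Hence $K_k$ cannot be replaced by a smaller constant in the first bound of (\ref{main}) or in (\ref{top}).
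\item[(b)] For all sufficiently large $n$, there are $\delta$ and a run with $\eps_k<1+\epsilon$ in which $B_k$ has a negative eigenvalue.
\item[(c)] For all $n\ge2$, $\beta>0$ and all sufficiently small $\delta$, there is a run with $B_0=(1+\beta)I$ and $\nu(B_k-J_k)\ge\frac{1-\epsilon}2\,r^{-2(n-1)}\Delta_k$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Amplification.} Let $r'\in[r,1)$, $\beta>0$ and $1\le j\le n-1$. Suppose that
\begin{equation}\label{form}
E_j=-\nu_jv_jv_j^T+\beta\sum_{i>j}f_if_i^T,
\end{equation}
where $\nu_j>0$ and $v_j$ is a unit vector in $\operatorname{span}\{f_1,\dots,f_j\}$. On the invariant plane spanned by $v_j$ and $f_{j+1}$, the cosine between $d$ and $E_jd$ takes all values in $[-1,1]$. Choose a unit vector $d_j$ in this plane with cosine $r'$, and choose its sign so that $f_1^Td_j\ge0$.

The update (\ref{schur}) of $E_j$ along $d_j$ acts only on this plane. There it leaves the eigenvalues $0$ and $-\nu_{j+1}=-\nu_j\beta/t$, with $\nu_{j+1}\ge\nu_j$, and it lowers the trace by $t/r'^2$. So the updated matrix has the form (\ref{form}) with index $j+1$. Eliminating $t$, we find
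\begin{equation}\label{rec}
\nu_{j+1}(\beta+\nu_{j+1}-\nu_j)=\beta\nu_j/r'^2 .
\end{equation}
In particular $\nu_{j+1}\le\nu_j/r'^2$, and $r'^2\nu_{j+1}/\nu_j\to1$ as $\nu_j/\beta\to0$.

\emph{The iterates.} Given $E_1$ of the form (\ref{form}) and $p\le n-1$, construct $d_1,\dots,d_p$ as above. Put $k=p+1$ and
\[
s_j=\zeta^{3^j}d_j,\qquad x_j=-\sum_{i=j}^ps_i\quad(1\le j\le p),\qquad x_k=0 .
\]
Take $\zeta>0$ so small that $\sum_{j\ge1}\|s_j\|\le\delta^3$ and $\|x_{j+1}\|\le\|x_j\|^2$ for $1\le j\le p$. These points lie in the half space $f_1^Tx\le0$, where $F(x)=x$ and $J=I$. So steps $1,\dots,p$ satisfy (\ref{newton}) and produce the updates just described.

For any $x_0$ of norm $\delta$, the first residual $J_0s_0+F_0=J_0x_1+\frac12(x_0^+)^2f_1$ has norm at most $\delta^3+\delta^2/2$. This is below $\|F_0\|^2$ for small $\delta$. Also $\ell_k=\delta+O(\delta^3)$. It remains to choose $x_0$ and $B_0$ so as to produce $E_1$.

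(a) Take $r'=r$, $\beta\ge1$, a small $\phi>0$ with $\sin\phi<r$, and
\[
x_0=\delta(\cos\phi\,f_1+\sin\phi\,f_2),\qquad B_0=J_0+\beta(I-f_1f_1^T).
\]
Then $s_0=-x_0+O(\delta^3)$ and $u_0/\beta=-\delta\sin\phi\,f_2+O(\delta^2)$, uniformly in $\beta$ and $n$. The cosine between $s_0$ and $u_0$ tends to $\sin\phi$, so step $0$ is skipped for small $\delta$. Thus $E_1=B_0-I$ has the form (\ref{form}) with $\nu_1=\delta\cos\phi$, and $p_k=p$. By (\ref{rec}), as $\delta\to0$,
\[
\nu(E_k)=\rho^p\delta\cos\phi\,(1+o(1)),\qquad\eps_k=\rho^p\delta\,(1+O(\delta)).
\]
Since $J_k=I$, we have $\lambda_n(P_kJ_k)=1/(1-\nu(E_k))$. It suffices to choose $\cos\phi>1-\epsilon$.

(b) Use the same construction with $p=n-1$, $\delta=(1+\epsilon/2)\rho^{-p}$ and $(1+\epsilon/2)\cos\phi>1$. For large $n$, $\delta$ is small and $\eps_k<1+\epsilon$, whatever $\beta\ge1$. As $\beta\to\infty$, (\ref{rec}) gives $\nu(E_k)\to\rho^p\delta\cos\phi>1$. So $B_k=I+E_k$ has a negative eigenvalue for large $\beta$.

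(c) Take $p=n-1$, $r'=r+\delta$ and $x_0=\delta f_1$. If $x_1$ were $0$, then $u_0$ would be parallel to $s_0$, and the accepted first step would give (\ref{form}) with $\nu_1=\delta/2$. Construct the directions $d_j$ for that matrix. By (\ref{rec}), $\nu_k=\frac12\rho^{n-1}\delta(1+o(1))$. All the tests hold with strict inequality. Hence, for fixed $\delta$ and small $\zeta$, all the actual steps are accepted, and by continuity $\nu(E_k)\to\nu_k$ as $\zeta\to0$. Since $\Delta_k=\delta+O(\delta^3)$, the claim follows.
\end{proof}

Part (b) shows that the threshold $1$ in the condition $\eps_k<1$ cannot be raised uniformly in $n$. Part (c) shows that a stronger fixed scaling of $P_0$ does not remove the exponential factor. We do not claim that the constants $c_r$ and $H_k$ are optimal.

\section{Conclusions}

The SR1 update with its usual skipping test has a bounded deterioration property, once the error is measured by the potential $V$. With a scaled initial preconditioner and a sufficiently accurate initial guess, all the preconditioners are SPD. No eigenvalue of the preconditioned Jacobian decreases, and none exceeds one, except for a factor $1+O(\delta)$ that is uniform over the iteration. This replaces the one-step estimate of \cite{BMM} for commuting Jacobians by a bound on the whole sequence for general SPD Jacobians.

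For a small tolerance such as $r=10^{-4}$, the neighbourhood in which these guarantees hold is very small. Theorem \ref{sharp} shows that this is unavoidable for general Inexact Newton steps. Larger guaranteed neighbourhoods are obtained with a larger tolerance, a short window, or the stricter test of Remark \ref{strict}. We have not tested these choices numerically.

\begin{thebibliography}{99}
\bibitem{Arg} {\sc S.~Arguill\`ere}, {\em Approximation of sequences of symmetric matrices with the symmetric rank-one algorithm and applications}, SIAM J. Matrix Anal. Appl., 36 (2015); arXiv:1306.6255.

\bibitem{survey} {\sc L.~Bergamaschi}, {\em A survey of low-rank updates of preconditioners for sequences of symmetric linear systems}, Algorithms, 13 (2020), 100.

\bibitem{BBM} {\sc L.~Bergamaschi, R.~Bru, and A.~Mart\'inez}, {\em Low-rank update of preconditioners for the inexact Newton method with SPD Jacobian}, Math. Comput. Modelling, 54 (2011), pp.~1863--1873.

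\bibitem{BBMP} {\sc L.~Bergamaschi, R.~Bru, A.~Mart\'inez, and M.~Putti}, {\em Quasi-Newton preconditioners for the inexact Newton method}, Electron. Trans. Numer. Anal., 23 (2006), pp.~76--87.

\bibitem{BMM} {\sc L.~Bergamaschi, J.~Mar\'in, and A.~Mart\'inez}, {\em Compact Quasi-Newton preconditioners for SPD linear systems}, arXiv:2001.01062 (2020). Statement and equation numbers refer to this version.

\bibitem{BDM} {\sc C.~G. Broyden, J.~E. Dennis, and J.~J. Mor\'e}, {\em On the local and superlinear convergence of quasi-Newton methods}, J. Inst. Math. Appl., 12 (1973), pp.~223--245.

\bibitem{BNS} {\sc R.~H. Byrd, J.~Nocedal, and R.~B. Schnabel}, {\em Representations of quasi-Newton matrices and their use in limited memory methods}, Math. Programming, 63 (1994), pp.~129--156.

\bibitem{CGT} {\sc A.~R. Conn, N.~I.~M. Gould, and Ph.~L. Toint}, {\em Convergence of quasi-Newton matrices generated by the symmetric rank one update}, Math. Programming, 50 (1991), pp.~177--195.

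\bibitem{IN} {\sc I.~C.~F. Ipsen and B.~Nadler}, {\em Refined perturbation bounds for eigenvalues of Hermitian and non-Hermitian matrices}, SIAM J. Matrix Anal. Appl., 31 (2009), pp.~40--53.

\bibitem{KS} {\sc C.~T. Kelley and E.~W. Sachs}, {\em Local convergence of the symmetric rank-one iteration}, Comput. Optim. Appl., 9 (1998), pp.~43--63.

\bibitem{KBS} {\sc H.~F. Khalfan, R.~H. Byrd, and R.~B. Schnabel}, {\em A theoretical and experimental study of the symmetric rank-one update}, SIAM J. Optim., 3 (1993), pp.~1--24.

\bibitem{Mar} {\sc J.~M. Mart\'inez}, {\em A theory of secant preconditioners}, Math. Comp., 60 (1993), pp.~681--698.

\bibitem{MN} {\sc J.~L. Morales and J.~Nocedal}, {\em Automatic preconditioning by limited memory quasi-Newton updating}, SIAM J. Optim., 10 (2000), pp.~1079--1096.

\bibitem{RN} {\sc A.~Rodomanov and Yu.~Nesterov}, {\em Greedy quasi-Newton methods with explicit superlinear convergence}, SIAM J. Optim., 31 (2021), pp.~785--811.

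\bibitem{Simon} {\sc B.~Simon}, {\em Trace Ideals and Their Applications}, 2nd ed., American Mathematical Society, Providence, 2005.

\bibitem{Ye} {\sc H.~Ye, D.~Lin, Z.~Zhang, and X.~Chang}, {\em Explicit superlinear convergence rates of the SR1 algorithm}, arXiv:2105.07162 (2021).
\end{thebibliography}

\end{document}
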